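\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\Q{\mathbb{Q}}
\newcommand\tf{t_{\mathrm f}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\ul[1]{\underline{#1}}
\newcommand\Sym{\mathfrak{S}}
\newcommand\Alt{\mathfrak{A}}

\begin{document}

\title{Sharp Algebraic Degree Bounds for Steering a Box-Constrained Triple Integrator to Rest in Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Hu, and Jin plan time-optimal trajectories of the box-constrained triple integrator by recursively solving polynomial equations of degree at most six. This paper determines how far that degree and that recursion can be reduced in exact computation when the terminal state is at rest. Their list of switching laws is shown to imply that two sextics, $N-2$ quintics, and one quartic suffice for a trajectory that touches the position bounds $N\geq2$ times. For every such $N$, an explicit rational instance shows that a method limited to degree six can save none of the sextics or quintics, even if radicals are free. The minimum time of this instance has algebraic degree exactly $144\cdot5^{N-2}$, the largest possible value. Over all $B$-bit rational instances ending at rest, the worst-case degree is $\Theta(B^{\log_35})$. A single contact can already make the minimum time inexpressible by radicals.
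\end{abstract}

\section{Introduction}

Jerk-limited planners for robots and machine tools solve a minimum-time problem for the triple integrator. The fastest of them owe their speed to algebra: the switching times are eliminated symbolically in advance, and only univariate equations of low degree remain at run time. It is therefore natural to ask how many such equations are needed, and of which degrees, once the position is bounded along with the velocity, acceleration, and jerk.

Walther et al.\ \cite{walther} and Patil et al.\ \cite{patil} computed switching surfaces by Gr\"obner bases in the absence of state constraints. Berscheid and Kr\"oger \cite{ruckig} handled velocity and acceleration bounds through a finite list of profiles. Wang et al.\ \cite{tac} described contacts with the position bounds as tangent markers, and excluded chattering in order three \cite{chatter}. Wang, Hu, and Jin \cite{source} then listed the switching laws under full box constraints. Their algorithm treats the markers recursively and reduces each step to an equation of degree at most six. More recently, Karamzin et al.\ \cite{elevator} wrote extremals with a prescribed number of contacts as solutions of an algebraic system. These works supply equations that suffice. They leave open whether the equations factor, whether the recursion can be collapsed, and whether a closed form exists. We know of no earlier lower bound on the algebraic degree for this problem.

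This paper answers these questions for terminal states at rest. Theorem~\ref{thm:upper} lowers the degree from six to five at all but two markers. Theorem~\ref{thm:lower} gives instances that need every remaining sextic and quintic and attain the resulting degree bound exactly. Theorem~\ref{thm:bits} converts this into the sharp order $B^{\log_35}$ for $B$-bit data. The upper bounds use the switching laws of \cite{source}. The lower bounds do not, since global optimality of the examples is proved directly.

The use of Galois groups to exclude exact algorithms follows Bajaj \cite{bajaj}, and our model of computation is close to that of Bannister et al.\ \cite{bannister}. Galois groups of iterated maps and correspondences were studied by Odoni \cite{odoni} and Ingram \cite{ingram}, and paths modulo a prime are a standard tool for recursive towers \cite{hallouin}. The task here is to control every level of one particular tower, using inputs of the shortest possible order of length.

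\section{Preliminaries}

\subsection{Problem and First Integrals}

Let $x_1$, $x_2$, and $x_3$ be the acceleration, velocity, and position. The problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\ \tf\quad\text{s.t.}\quad&\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\\
&\ul u\leq u\leq\bar u,\quad\ul x_k\leq x_k\leq\bar x_k,\\
&\vx(0)=\vx_0,\quad\vx(\tf)=\vx_{\mathrm f},
\end{aligned}
\end{equation}
where $\ul u<0<\bar u$ and $\ul x_k<0<\bar x_k$. State bounds may be infinite. Only feasible instances are considered, and $\tf$ denotes the minimum time. The terminal state is \emph{at rest} if its acceleration and velocity vanish. Let $K$ be the field generated over $\Q$ by the finite data.

Under a constant jerk $u\neq0$, the state follows an \emph{orbit} $(u,I,J)$, parametrized by $z=x_1$:
\begin{equation}\label{eq:orbit}
x_2=\frac{z^2-I}{2u},\qquad x_3=J+\frac{z^3-3Iz}{6u^2}.
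\end{equation}
The constants $I,J$ are rational in $u$ and any one state on the orbit. Two orbits $(u,I,J)$ and $(u',I',J')$ with $\rho=u'/u<0$ share a point with $x_1=z$ if and only if
\begin{equation}\label{eq:meet}
\begin{aligned}
I'&=(1-\rho)z^2+\rho I,\\
J'&=J+\frac{1-\rho}{6u'^2}\left((2-\rho)z^3+3\rho Iz\right).
\end{aligned}
\end{equation}
Under a constant acceleration $M$, the quantity $G_M=x_2^2-2Mx_3$ is conserved.

\subsection{Switching Laws in \cite{source}}

The symbols $\bar0$, $\bar1$, and $\bar2$ denote arcs with $u\equiv\bar u$, $x_1\equiv\bar x_1$, and $x_2\equiv\bar x_2$. Underlined symbols refer to the lower bounds. We call $\bar1$- and $\ul1$-arcs \emph{saturated}. A \emph{tangent marker} is a time in $(0,\tf)$ at which $x_3$ equals one of its bounds. There $x_2=0$, with $x_1\leq0$ at the upper bound and $x_1\geq0$ at the lower bound.

\begin{proposition}[{\cite[Theorem~2 and Remark~2]{source}}]\label{prop:laws}
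An optimal trajectory can be cut, at tangent markers lying alternately on the two position bounds, into $N_-\geq0$ leading segments, a core, and $N_+\geq0$ trailing segments, in this order. Up to exchanging upper and lower bounds, and with any arc allowed to be absent:
\begin{itemize}
\item a leading segment ending at the upper bound is $\ul0\,\ul1\,\bar0$;
\item the core is $\bar0\,\bar1\,\ul0\,\bar2\,\ul0\,\ul1\,\bar0$;
\item a trailing segment starting at the lower bound is $\bar0\,\bar1\,\ul0$.
\end{itemize}
\end{proposition}

The reversal $x_3(t)\mapsto-x_3(\tf-t)$ turns trailing segments into leading segments for a reflected box. If $\vx_{\mathrm f}$ is at rest, then $N_+=0$. Indeed, on a last segment $\bar0\,\bar1\,\ul0$ the acceleration would be concave, nonnegative at both ends, and of zero integral. It would vanish identically, which is impossible.

\subsection{Exact Computation}

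An \emph{exact computation} of $\tf$ from rational data is a chain $\Q=L_0\subset\dots\subset L_m$ with $\tf\in L_m$, where $L_i$ is the splitting field of a polynomial over $L_{i-1}$. Every terminating run of a program that has rational constants and uses arithmetic, comparisons, and univariate polynomial root finding gives such a chain. A step is \emph{unsolvable} if its Galois group is not solvable. Only these steps will be counted, so radicals of any order and equations of degree at most four are free.

Write $\Sym_d$ and $\Alt_d$ for the symmetric and alternating groups. Besides Hensel's lemma, we use two standard facts \cite{lang}.

\emph{(F1)} Suppose that a number field is embedded in $\Q_p$, with $p$ odd, and that a monic polynomial over it becomes $p$-integral with squarefree reduction. Then its Galois group contains a permutation whose cycle lengths are the degrees of the irreducible factors modulo $p$. This permutation is even exactly when the discriminant is a square modulo $p$.

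\emph{(F2)} Suppose that a polynomial has group $\Sym_d$ with $d\geq5$. After finitely many successive Galois extensions of the base field, its group is $\Sym_d$, $\Alt_d$, or trivial. This is because each extension replaces the group by a normal subgroup.

\section{Algebraic Degree of the Minimum Time}

Sections~\ref{sec:core} and~\ref{sec:upper} prove the upper bound. Section~\ref{sec:family} constructs a family of optimal trajectories, and Sections~\ref{sec:galois} and~\ref{sec:lower} show that it attains the bound. Section~\ref{sec:bits} treats the input length. Throughout,
\[
D_0=1,\qquad D_1=6,\qquad D_n=36\cdot5^{n-2}\quad(n\geq2).
\]

\subsection{Upper Bound for the Core}\label{sec:core}

For symmetric jerk bounds, reductions like the following underlie \cite{ruckig}. We need the degree for arbitrary boxes.

\begin{lemma}\label{lem:core}
The arc durations of the core lie in an extension of degree at most four of any field containing $K$ and the two end states of the core.
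\end{lemma}

\begin{proof}
The outer orbits $(u,I_1,J_1)$ and $(u,I_2,J_2)$ are known. Each duration is an increment of $x_1$, $x_2$, or $x_3$ divided by a bound, so it suffices to find the junction states.

If the $\bar2$-arc is present, then the $I$-constants of its two neighbors are known. On each side, the junction acceleration is either a bound or a square root given by the first equation of \eqref{eq:meet}. Two square roots therefore determine all junction states.

Otherwise there is one middle orbit $(u',I',J')$. Suppose that both saturated arcs are present, with accelerations $M\neq M'$. Then $G_M$ and $G_{M'}$ are known. By \eqref{eq:orbit}, $G_M/M-G_{M'}/M'$ is independent of $J'$ and quadratic in $I'$, with leading coefficient $(1/M-1/M')/(4u'^2)\neq0$. Once $I'$ is found, $J'$ follows linearly.

If exactly one saturated arc is present, let $z$ be the acceleration where the middle orbit meets the opposite outer orbit. Substituting \eqref{eq:meet} into the known value $G_M$ gives a quartic in $z$ with leading coefficient $(1-\rho)^2/(4u'^2)\neq0$.

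If neither is present, let $z_1,z_2$ be the junction accelerations and $r=z_1-z_2$. If $r=0$, the core is a single arc. Otherwise, \eqref{eq:meet} determines $\gamma=z_1^2-z_2^2$, so $z_{1,2}=(\gamma/r\pm r)/2$ and $z_1^3-z_2^3=(r^3+3\gamma^2/r)/4$. Equating the two expressions for $J'$ and multiplying by $r$ gives a quartic in $r$ with nonzero leading coefficient.
\end{proof}

\subsection{Upper Bound with Tangent Markers}\label{sec:upper}

Equations \eqref{eq:meet} do not record which orbit is traversed first. Hence the equation for the next marker is also satisfied by the previous marker, and that root can be divided out.

\begin{theorem}\label{thm:upper}
For any box and boundary states, a field containing all arc durations is reached from $K$ by one extension of degree at most six per leading or trailing segment, followed by one of degree at most four. On each side of the core, at most two extensions have degree six. Thus
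\[
[K(\tf):K]\leq4D_{N_-}D_{N_+}.
\]
If $\vx_{\mathrm f}$ is at rest and there are $N$ tangent markers, then $[K(\tf):K]\leq4D_N$.
\end{theorem}

\begin{proof}
By reversal and Lemma~\ref{lem:core}, only the leading segments need treatment. Let $c_k$ be the acceleration at the end of segment $k$, and let $a_k=|c_k|$.

\textit{Step 1: no segment $k\geq3$ has a saturated arc.} Let $k\geq2$, and suppose by symmetry that segment $k$ ends at the upper bound. Its acceleration falls from $a_{k-1}$ to some $-w$, possibly stays there, and rises to $-a_k$. At the end of the first arc, the velocity is $(a_{k-1}^2-w^2)/(2|\ul u|)$, and afterwards it decreases to zero. Hence
\begin{equation}\label{eq:mono}
a_k\leq w\leq a_{k-1},
\end{equation}
and the second inequality is strict if a saturated arc is present. For $k\geq3$, such an arc would give $|\ul x_1|=w<a_{k-1}\leq a_{k-2}\leq|\ul x_1|$.

\textit{Step 2: one segment.} Suppose that the first orbit $(u,I,J)$ of segment $k$ is known, and let $\hat x_3$ be the bound at which the segment ends. The orbit of opposite jerk $u'$ through $(y,0,\hat x_3)$ has
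\begin{equation}\label{eq:tangent}
I'=y^2,\qquad J'=\hat x_3+y^3/(3u'^2).
\end{equation}
If a saturated arc is present, conservation of $G_M$ is a quartic equation for $y=c_k$ with leading coefficient $1/(4u'^2)$. Its root determines the junction states rationally.

Otherwise, \eqref{eq:meet} gives $J'-J=zY$, where
\[
Y=\frac{(2-\rho)I'+\rho(1-2\rho)I}{6u'^2}.
\]
Consequently, whenever the orbit \eqref{eq:tangent} meets $(u,I,J)$,
\begin{equation}\label{eq:sextic}
(1-\rho)(J'-J)^2-(I'-\rho I)Y^2=0.
\end{equation}
This is a sextic in $y$ with leading coefficient $-\rho^2/(36u'^4)\neq0$. If $Y\neq0$ at $y=c_k$, then $z=(J'-J)/Y$ needs no further extension. If $Y=0$, then $c_k^2$ and $z^2$ are already known, and an extension of degree at most four suffices.

\textit{Step 3: deflation.} Let $k\geq3$, and suppose that segment $k-1$ has no saturated arc. Its two orbits are \eqref{eq:tangent} with $y=c_{k-2}$ and the first orbit of segment $k$. They meet, so the known number $c_{k-2}$ solves \eqref{eq:sextic}. Segment $k$ thus costs degree at most five. By Step~1, degree six can occur only at $k=1,2$ if segment~2 has no saturated arc, and only at $k=1,3$ if it has one.
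\end{proof}

\subsection{A Family of Optimal Trajectories}\label{sec:family}

For $0.4998<v<0.5$, consider the instance
\begin{equation}\label{eq:instance}
\begin{gathered}
|u|\leq1,\quad|x_1|\leq1,\quad|x_2|\leq1,\quad|x_3|\leq\tfrac13,\\
\vx_0=(0,v,0),\qquad\vx_{\mathrm f}=(0,0,0).
\end{gathered}
\end{equation}
An axis passes the center of its range at speed $v$ and must return there and stop. The limiting state $(0,\frac12,0)$ lies on the cubic Euler spline, the periodic extremal of Landau's problem \cite{schoenberg}. Our trajectories follow this spline for several swings.

For $0\leq b\leq a$, put $w=\sqrt{(a^2+b^2)/2}$ and
\[
\Psi(a,b)=b^3+\tfrac32(a^2-b^2)w.
\]
Then $\partial_b\Psi=-3b(w-b)^2/(2w)$, so $\Psi(a,\cdot)$ decreases strictly from $3a^3/\sqrt8$ to $a^3$. Define $\alpha=0.7858\ldots$ by $\alpha^{-3}=1+3/\sqrt8$. For $\alpha\leq b\leq a\leq1$, we have $\alpha\leq b/w\leq1$ and $(a-b)/2\leq w-b\leq a-b$. Integration gives
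\begin{equation}\label{eq:cubic}
\tfrac\alpha8(a-b)^3\leq\Psi(a,b)-a^3\leq\tfrac12(a-b)^3.
\end{equation}

Set $a_0=\sqrt{2v}$ and $h_0=1$. As long as $\Psi(a_k,\alpha)>h_k$, define $a_{k+1}\in(\alpha,a_k)$ and $h_{k+1}$ by
\begin{equation}\label{eq:rec}
\Psi(a_k,a_{k+1})=h_k,\qquad h_{k+1}=2-a_{k+1}^3.
\end{equation}
The solution exists and is unique because $a_k^3<1\leq h_k$. The recursion stops, since a limit $a<1$ would satisfy $a^3=2-a^3$. Let $N=N(v)$ be its last index. We have $N\geq1$, because \eqref{eq:cubic} gives $\Psi(a_0,\alpha)-a_0^3>9\cdot10^{-4}>1-a_0^3$.

Next, choose $a_{N+1}=b\in(0,\alpha]$ such that
\begin{equation}\label{eq:last}
\Psi(a_N,b)=h_N-1+(b/\alpha)^3.
\end{equation}
This is possible: the left side is larger at $b=0$ since $a_N>\alpha$, and it is not larger at $b=\alpha$ by the stopping rule. Finally, put $a_{N+2}=0$, $w_0=w_{N+3}=0$, and
\begin{gather*}
w_k=\sqrt{(a_{k-1}^2+a_k^2)/2}\quad(1\leq k\leq N+2),\\
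j_k=(a_k^3-1)/3\quad(1\leq k\leq N),\\
j_0=j_{N+2}=0,\qquad j_{N+1}=-a_{N+1}^3/\sqrt8.
\end{gather*}
For $k=0,\dots,N+2$, concatenate the arcs given in local time $\tau$ by
\begin{equation}\label{eq:arcs}
(-1)^kx_3=j_k+\frac{a_k^2\tau}2-\frac{\tau^3}6,\quad-w_k\leq\tau\leq w_{k+1}.
\end{equation}

\begin{lemma}\label{lem:opt}
The arcs \eqref{eq:arcs} form the unique optimal trajectory of \eqref{eq:instance}. If $a_{N+1}\neq\alpha$, it has exactly $N$ tangent markers. Moreover,
\begin{equation}\label{eq:time}
\tf=2(w_1+\dots+w_N+r),
\end{equation}
where $r=w_{N+1}+w_{N+2}$ satisfies $Q(a_N,r)=0$ with
\[
Q(a,y)=12y^4-24a^2y^2+16(1-a^3)y-3a^4.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: feasibility.} The boundary states are correct. Between arcs $k-1$ and $k$, the accelerations agree, and the velocities agree by the definition of $w_k$. The positions agree if
\begin{equation}\label{eq:match}
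j_{k-1}+j_k+\tfrac12(a_{k-1}^2-a_k^2)w_k=0.
\end{equation}
This is \eqref{eq:rec} for $k\leq N$, is \eqref{eq:last} for $k=N+1$, and is immediate for $k=N+2$. Clearly $|x_1|<1$ and $|x_2|<\frac12$. Since the $a_k$ decrease strictly, the interior zeros of the velocity are at $\tau=-a_k$ on arcs $1,\dots,N+1$. There $(-1)^kx_3$ equals $-\frac13$ for $k\leq N$ and $-\frac13(a_{N+1}/\alpha)^3$ for $k=N+1$. This proves feasibility and the count of markers.

The total duration $T$ is the right side of \eqref{eq:time}. Write $a=a_N$, $w=w_{N+1}$, and $w'=w_{N+2}$. Then $w^2-w'^2=a^2/2$, so $w,w'=r/2\pm a^2/(4r)$. For $k=N+1$, \eqref{eq:match} reads $(a^3-1)/3+a^2w-w^3-w'^3=0$. Multiplying by $-48r$ gives $Q(a,r)=0$.

\textit{Step 2: a switching function.} Let $\theta_k$ be the starting time of arc $k$. For $1\leq k\leq N$, let $t_k\in(\theta_k,\theta_{k+1})$ be its marker, and put $t_0=0$. We choose $\mu_k>0$ so that
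\begin{multline*}
\lambda(t)=(-1)^N(t-\theta_{N+1})(t-\theta_{N+2})\\
-\sum_{k=1}^N(-1)^k\mu_k\max(t_k-t,0)^2
\end{multline*}
has sign $(-1)^k=-u$ inside arc $k$. The sign is already correct on $[t_N,T]$.

Proceed downwards from $k=N$, and let $\xi=t_k-t$. Suppose that just to the right of $t_k$ we have $(-1)^k\lambda=C_0+C_1\xi+C_2\xi^2$ with all $C_i>0$, as is true for $k=N$. On $[t_{k-1},t_k]$, the last coefficient becomes $C_2-\mu_k$. Choose $\mu_k$ so that $\lambda(\theta_k)=0$, which forces $\mu_k>C_2$. The resulting quadratic in $\xi\geq0$ is positive before its root. After the root it is negative, decreasing, and strictly concave. This gives the required signs and the hypothesis for $k-1$.

\textit{Step 3: global optimality.} Take any feasible control $\tilde u$ of duration at most $T$, and extend it by zero to $[0,T]$. The position difference $\Delta=\tilde x_3-x_3$ vanishes with its first two derivatives at $0$ and $T$. The position bounds give $(-1)^k\Delta(t_k)\geq0$. Integration by parts yields
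\[
\int_0^T\lambda(\tilde u-u)\,\mathrm dt=-2\sum_{k=1}^N\mu_k(-1)^k\Delta(t_k)\leq0.
\]
The integrand equals $\lambda\tilde u+|\lambda|\geq0$. Hence $\tilde u=u$ almost everywhere, and $\tf=T$.
\end{proof}

Call $v\in\Q\cap(0.4998,0.5)$ \emph{admissible} if the exponent of $5$ in $v$ is negative and odd, and
\[
2v\equiv5\pmod{11},\qquad2v\equiv1\pmod{13}.
\]
Admissible speeds are dense in the interval: take $2v=m/5^j$ with $j$ large and odd, and $m$ in a suitable class modulo $5\cdot11\cdot13$. They include $\frac12-13\cdot10^{-j}$ for every odd $j\geq5$.

\begin{lemma}\label{lem:count}
For $n\geq1$, the admissible speed
\[
v_n=\tfrac12-13\cdot10^{-(2\cdot3^n+1)}
\]
satisfies $N(v_n)=n$.
\end{lemma}

\begin{proof}
Let $e_k=1-a_k$, so that $2e_k\leq h_k-a_k^3\leq6e_k$ for $k\leq N$. By \eqref{eq:cubic} and $48/\alpha<64$,
\[
e_k^{1/3}\leq e_{k+1}\leq5e_k^{1/3}\quad(k<N).
\]
The stopping rule likewise gives $1-\alpha\leq5e_N^{1/3}$. Note that $e'\leq5e^{1/3}$ implies $e/12\geq(e'/12)^3$. Since $e_N<1-\alpha$ and $\frac15<1-\alpha<100^{-1/3}$, iteration yields
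\[
12\cdot60^{-3^{N+1}}\leq e_0<100^{-3^{N-1}}.
\]
For $v=v_n$, we have $1.3\leq100^{3^n}e_0\leq2.6$. The right inequality excludes $N>n$, and the left one excludes $N<n$.
\end{proof}

\subsection{Galois Groups at the Markers}\label{sec:galois}

Fix an admissible $v$. For $1\leq k\leq N$, the pair $(y,w)=(a_k,w_k)$ solves
\begin{equation}\label{eq:system}
2w^2=s+y^2,\qquad2(h-y^3)=3(s-y^2)w
\end{equation}
with $(s,h)=(a_{k-1}^2,h_{k-1})$. Eliminating $w$ gives $H(s,h;y)=0$, where
\[
H=y^6-9sy^4+16hy^3-9s^2y^2+9s^3-8h^2.
\]
Its discriminant is
\begin{equation}\label{eq:disc}
2^{18}3^{12}(h^2-s^3)^4(8h^2-9s^3).
\end{equation}
To check this by Euclid's algorithm, write $\partial_yH=6yg$. Then $H\equiv8g_1$ modulo $g$, where $g_1=hy^3-3s^2y^2+3shy-h^2$, and $h^2g\equiv9(h^2-s^3)y(h-sy)$ modulo $g_1$.

Consecutive markers are linked by the symmetric polynomial
\begin{equation}\label{eq:F}
\begin{aligned}
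F(a,y)&=H(a^2,2-a^3;y)\\
&=(a+y)^4(a^2-4ay+y^2)+32(a^3+y^3-1).
\end{aligned}
\end{equation}
Let $K_0=\Q$ and $K_k=\Q(a_1,\dots,a_k)$. By \eqref{eq:system}, $w_k\in K_k$. For $k\leq N$, the number $a_k$ is a root of the monic polynomial $f_k\in K_{k-1}[y]$ defined by
\begin{gather*}
f_1=H(2v,1;y),\qquad f_2=F(a_1,y),\\
f_k=F(a_{k-1},y)/(y-a_{k-2})\quad(k\geq3).
\end{gather*}
Let $\Omega_k$ be generated over $\Omega_0=\Q$ by all roots of $f_1,\dots,f_k$.

\begin{table*}[!t]
\centering
\caption{The Five Reductions Used in Lemma~\ref{lem:galois}}
\label{tab:mod}
\begin{tabular}{c|c|l|l|l}
\hline
Row&$p$&Polynomial&Reduction modulo $p$&Values at $y=0,1,\dots,p-1$\\\hline
1&11&$H(5,1;y)$&$y^6+10y^4+5y^3+6y^2+6$&$6,6,8,7,5,7,0,3,1,5,7$\\
2&11&$F(6,y)$&$y^6+6y^4+8y^3+7y^2+10$&$10,10,9,8,7,1,3,6,5,2,5$\\
3&13&$F(7,y)$&$y^6+y^4+4y^3+10y^2+10$&$10,0,6,4,7,6,7,8,7,2,9,7,5$\\
4&13&$-Q(1,y)$&$y^4+11y^2+3$&$3,2,11,1,6,6,5,5,6,6,1,11,2$\\
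5&13&$-Q(7,y)/(y-2)$&$y^3+2y^2+10y+6$&$6,6,3,3,12,10,3,10,11,12,6,12,10$\\\hline
\end{tabular}
\end{table*}

Table~\ref{tab:mod} lists the finite computations that are needed. In rows 1 and 3, the discriminant \eqref{eq:disc} is a nonzero square: $h^2-s^3$ is $8$ and $10$, respectively, and $8h^2-9s^3\equiv4^2$ in both. Each of these sextics has exactly one root. The factor degrees $(1,2,3)$ would give an odd permutation, so by (F1) each is a linear factor times an irreducible quintic. Also,
\begin{equation}\label{eq:loop}
H(1,1;y)\equiv(y-1)^4(y-2)(y-7)\pmod{13}.
\end{equation}
A $13$-adic conjugate of the marker sequence can thus wait at the residue $1$ for any number of steps and then move to $7$. This lets row~3 serve at every level.

\begin{lemma}\label{lem:galois}
For $1\leq k\leq N$, the group of $f_k$ over $K_{k-1}$ is $\Sym_6$ if $k\leq2$ and $\Sym_5$ if $k\geq3$, and $f_k$ does not split over $\Omega_{k-1}$. Furthermore, $Q(a_N,\cdot)$ is irreducible over $K_N$, and $a_{N+1}\neq\alpha$.
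\end{lemma}

\begin{proof}
\textit{Step 1: embeddings.} Suppose that $f_1,\dots,f_k$ are irreducible over their respective fields, and let $\epsilon\in\{1,7\}$. We construct an embedding $\iota_{k,\epsilon}:K_k\to\Q_{13}$ for which the images $b_i$ of $a_i$ are integral, $b_i\equiv1$ for $i<k$, and $b_k\equiv\epsilon$. By irreducibility, it suffices to choose each $b_i$ as a root of the image of $f_i$.

At each stage, the parameters in \eqref{eq:system} satisfy $s\equiv h\equiv1$. Modulo $13$, the system has the solution $(y,w)=(1,-1)$, with Jacobian determinant $\pm48\not\equiv0$. It lifts to a solution $(b_i,\omega_i)$.

For $i\geq3$, we must check that $b_i$ is not the deleted root $b_{i-2}$. If it were, the first equation at stages $i-1$ and $i$ would give $\omega_i^2=\omega_{i-1}^2$, and hence $\omega_i=\omega_{i-1}$. The second equation at these stages would then have equal left sides and opposite right sides. This forces $b_{i-1}^2=b_{i-2}^2$, contrary to $a_{i-1}^2\neq a_{i-2}^2$.

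If $\epsilon=7$, lift the simple root $7$ of \eqref{eq:loop} at the last stage instead. It differs from any deleted root modulo $13$.

\textit{Step 2: transpositions.} For $(s,h)=(a_{k-1}^2,h_{k-1})$, the range of $\Psi$ gives $s^3<h^2<\frac98s^3$. Thus \eqref{eq:disc} is negative, and $H$ has an odd number of pairs of nonreal roots. It also has the real root $a_k$, so there is exactly one pair. Since $K_{k-1}$ is real, complex conjugation is a transposition in the group of $f_k$.

\textit{Step 3: the sextics.} The group of a sextic is $\Sym_6$ if it contains a $5$-cycle and a transposition and fixes no root, since it is then doubly transitive.

For $f_1$, row~1 supplies the $5$-cycle. Put $s=2v$. Its $5$-adic valuation is negative and odd. For any rational $y$, either $y^6$ or $9s^3$ is therefore the unique term of least valuation in $H(s,1;y)$. Hence $f_1$ has no rational root.

For $f_2$, the embedding $\iota_{1,7}$ and row~3 supply the $5$-cycle. The simple root in row~1 gives an embedding $K_1\to\Q_{11}$ with $a_1\equiv6$. By row~2, $f_2$ has no root in $K_1$.

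\textit{Step 4: the quintics.} Let $k\geq3$ and use induction. Under $\iota_{k-1,7}$, the polynomial $f_k$ reduces to $F(7,y)/(y-1)$, which is irreducible. An irreducible quintic whose group contains a transposition has group $\Sym_5$.

\textit{Step 5: no splitting.} The case $k=1$ is clear. For $k\geq2$, apply $\iota_{k-1,7}$. By \eqref{eq:loop} and Hensel's lemma, all irreducible factors of the images of $f_1,\dots,f_{k-1}$ have degree at most four. The embedding therefore extends to map $\Omega_{k-1}$ into an extension of $\Q_{13}$ of degree prime to $5$. The image of $f_k$ has an irreducible quintic factor over $\Q_{13}$, so it cannot split there.

\textit{Step 6: the quartic.} By $\iota_{N,1}$ and row~4, $Q(a_N,\cdot)$ has no linear factor. By $\iota_{N,7}$ and row~5, it is not a product of two quadratics. Hence it is irreducible. The simple root $2$ of $Q(7,\cdot)$ modulo $13$ now extends $\iota_{N,7}$ to an embedding $K_N(r)\to\Q_{13}$. If $a_{N+1}=\alpha$, then $K_N(r)$ would contain $w_{N+2}^3=3-2\sqrt2$. This is impossible, because $2$ is not a square modulo $13$.
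\end{proof}

\subsection{The Matching Lower Bound}\label{sec:lower}

Lemma~\ref{lem:galois} gives $[K_N(r):\Q]=4D_N$. The sum \eqref{eq:time} could still lie in a smaller field. We exclude this by finding a conjugate in which all summands have the same sign and maximal modulus.

\begin{lemma}\label{lem:primitive}
For admissible $v$, $\Q(\tf)=K_N(r)$.
\end{lemma}

\begin{proof}
Let $\chi=2+\sqrt3$, so that the first term of \eqref{eq:F} is $(a+y)^4(y-\chi a)(y-a/\chi)$. We need three estimates.

(a) \emph{The polynomial $f_1$ has a root $-A_1<-3.5$ and five roots in $|y|<1.5$.} Indeed,
\[
|f_1-H(1,1;y)|\leq0.0036\,(|y|^4+2|y|^2+3).
\]
On $|y|=1.5$, this is below $0.05$, while $H(1,1;y)=(y-1)^4(y+\chi)(y+1/\chi)$ has modulus above $0.17$. Rouch\'e's theorem gives the five roots. The sixth follows from $f_1(-3.5)<-300$.

(b) \emph{For $A\geq3.5$, $F(-A,\cdot)$ has a real root below $-\chi A$ and five roots in $|y|<3A$.} The first claim follows from $F(-A,-\chi A)<0$. On $|y|=3A$, the first term of \eqref{eq:F} has modulus at least $32A^6$. The second has modulus at most $32(28A^3+1)$, which is smaller, so Rouch\'e's theorem applies.

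(c) \emph{For complex $a$, all roots of $F(a,\cdot)$ satisfy $|y|\leq\chi|a|+5$.} For larger $|y|$, the first term of \eqref{eq:F} has modulus at least
\[
5(1-\chi^{-1})^4(1-\chi^{-2})|y|^5>33|y|^3.
\]
The second has modulus at most $32(1+\chi^{-3}+5^{-3})|y|^3<33|y|^3$.

Put $A_0=a_0$. For $k\geq1$, let $-A_{k+1}<-\chi A_k$ be the root of $F(-A_k,\cdot)$ given by (b). Let $R$ be the positive solution of
\begin{equation}\label{eq:R}
12=24A_N^2R^{-2}+16(1+A_N^3)R^{-3}+3A_N^4R^{-4},
\end{equation}
so that $Q(-A_N,-R)=0$. The $A_k$ increase strictly, so no deleted root is used. By Lemma~\ref{lem:galois}, there is an embedding $\iota_*:K_N(r)\to\mathbb C$ with $a_k\mapsto-A_k$ for $1\leq k\leq N$ and $r\mapsto-R$. By \eqref{eq:system}, it sends $w_k$ to $-W_k$, where $W_k=\sqrt{(A_{k-1}^2+A_k^2)/2}$. Thus
\[
\iota_*(\tf)=-2(W_1+\dots+W_N+R).
\]

Let $\iota$ be another complex embedding. If it agrees with $\iota_*$ on $K_N$, then it differs at $r$, and so at $\tf$. Otherwise, at the first $k$ with $\iota(a_k)\neq-A_k$, (a) or (b) gives $|\iota(a_k)|\leq A_k-2$. By (c) and $2\chi>7$, this inequality persists up to $k=N$. Hence $|\iota(w_k)|\leq W_k$ for all $k\leq N$, and $|\iota(a_N)|<A_N$. Comparing $Q(\iota(a_N),\iota(r))=0$ with \eqref{eq:R} gives $|\iota(r)|<R$. Therefore $|\iota(\tf)|<|\iota_*(\tf)|$.

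The restriction of $\iota_*$ to $\Q(\tf)$ thus has only one extension to $K_N(r)$, and the two fields are equal.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\geq1$, and let $v$ be admissible with $N(v)=N$, for example $v=v_N$. The optimal trajectory of \eqref{eq:instance} has exactly $N$ tangent markers, and the following hold.
\begin{enumerate}
\item The degree of $\tf$ over $\Q$ is exactly $4D_N$.
\item If the unsolvable steps of an exact computation of $\tf$ use polynomials of degree at most nine, then there are at least $N$ such steps. At least $\min(N,2)$ of these polynomials have degree six or more.
\item In every exact computation of $\tf$, the degrees of the polynomials in the unsolvable steps sum to more than $4N$. In particular, $\tf$ is not expressible by radicals.
\end{enumerate}
\end{theorem}

\begin{proof}
The marker count and the first claim follow from Lemmas~\ref{lem:opt}--\ref{lem:primitive}.

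Let $L_0\subset\dots\subset L_m$ compute $\tf$. By Lemma~\ref{lem:primitive}, $K_N\subset L_m$. Apply (F2) to $f_k$ along the fields $K_{k-1}L_i$. Its group over $L_m$ fixes $a_k$, so it is trivial. Hence $\Omega_N\subset L_m$.

Now apply (F2) along the fields $K_{k-1}\Omega_i$ with $i<k$. Since $f_k$ does not split over $\Omega_{k-1}$, the group of $\Omega_k/\Omega_{k-1}$ has a composition factor $\Alt_6$ if $k\leq2$ and $\Alt_5$ if $k\geq3$.

There are thus two chains of Galois extensions from $\Q$ to $L_m$: the given one, and
\[
\Omega_0\subset\dots\subset\Omega_N\subset\Omega_NL_1\subset\dots\subset\Omega_NL_m=L_m.
\]
Append the Galois closure of $L_m/\Q$ to both. This gives two subnormal series of one finite group with the same last factor. By the Jordan--H\"older theorem, the groups of the steps $L_i/L_{i-1}$ together have at least $N$ composition factors $\Alt_5$ or $\Alt_6$. At least $\min(N,2)$ of them are $\Alt_6$.

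Each such factor has order divisible by $5$. The number supplied by a polynomial of degree $d$ is therefore at most the exponent of $5$ in $d!$. This exponent is less than $d/4$, and it is at most one for $d\leq9$. Finally, a factor $\Alt_6$ requires $d\geq6$.
\end{proof}

In particular, the recursion of \cite{source} cannot be replaced by one elimination performed in advance, whatever its degree.

\begin{corollary}\label{cor:none}
No nonzero real polynomial $P(v,t)$ vanishes at $(v,\tf(v))$ for all instances \eqref{eq:instance}.
\end{corollary}

\begin{proof}
The conditions $P(v_n,\tf(v_n))=0$ are linear in the coefficients of $P$, with algebraic entries. If they had a nonzero solution, they would have an algebraic one. The product of its conjugates would be a nonzero solution with rational coefficients. For that solution, $P(v_n,\cdot)\not\equiv0$ for large $n$, which contradicts $4D_n\to\infty$.
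\end{proof}

\begin{remark}
By reversal, Theorem~\ref{thm:lower} also holds for the transfer from rest to $\vx_{\mathrm f}=(0,v,0)$. Its markers are tangent points of the kind from which \cite{source} builds switching manifolds by backward integration. Although the target is rational, their coordinates generate a field of degree $D_N$.
\end{remark}

\subsection{Dependence on the Input Length}\label{sec:bits}

An instance has \emph{$B$-bit data} if all finite bounds and boundary coordinates are fractions with numerators and denominators of modulus at most $2^B$.

\begin{theorem}\label{thm:bits}
Among feasible instances of \eqref{eq:problem} with $B$-bit data and terminal state at rest, the largest degree of $\tf$ over $\Q$ is $\Theta(B^{\log_35})$. For arbitrary terminal states, it is $O(B^{2\log_35})$.
\end{theorem}

\begin{proof}
The instance with $v=v_N$ has $(8\cdot3^N)$-bit data and degree $4D_N$, which gives the lower bound. By Theorem~\ref{thm:upper} and reversal, it remains to prove $3^n=O(B)$ for $n=N_-$. Assume $n\geq6$, and use the notation in the proof of Theorem~\ref{thm:upper}.

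For $3\leq k\leq n$, segment $k$ has two arcs, with jerk magnitudes $p=p_k$ and $q$. The two magnitudes exchange roles from one segment to the next. Write $a=a_{k-1}$, $b=a_k$, and $X=\bar x_3-\ul x_3$. Here $a>0$, since otherwise the segment would have zero duration by \eqref{eq:mono}. The speed at the switch is $V=(a^2-b^2)/(2p+2q)$. If continued until the velocity vanished, the first arc would cover the distance $2a^3/(3p^2)$. Comparing the two continuations, with the speed $\nu$ as parameter, gives
\begin{equation}\label{eq:gap}
X-\frac{2a^3}{3p^2}=\int_0^V\!\Big(\frac{\nu}{\sqrt{b^2+2q\nu}}-\frac{\nu}{\sqrt{a^2-2p\nu}}\Big)\mathrm d\nu.
\end{equation}
The integrand is nonnegative. Define the nonnegative numbers
\[
\delta_k=\frac13\ln\frac{3p_k^2X}{2a_{k-1}^3}\ \ (k\leq n),\qquad\ell_k=\ln\frac{a_{k-1}}{a_k}\ \ (k<n).
\]
Since $p_{k+1}=p_{k-1}$,
\begin{equation}\label{eq:delta}
\delta_{k+1}=\delta_{k-1}+\ell_{k-1}+\ell_k\quad(4\leq k<n).
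\end{equation}

Choose $m\in\{n-1,n\}$ such that $p\leq q$ on segment $m$. There the integral in \eqref{eq:gap} is at most $\int_0^V\sqrt{\nu/(2q)}\,\mathrm d\nu\leq a^3/(6p^2)$. Hence $e^{3\delta_m}\leq\frac54$ and $\delta_m\leq\frac1{12}$.

On any segment with $\ell_k\leq\frac1{12}$, we have $V\leq a^2\ell_k/p$ and $1/b-1/a\leq2\ell_k/a$. The integral is then at most $\frac12V^2(1/b-1/a)\leq a^3\ell_k^3/p^2$, which gives $\delta_k\leq\ell_k^3$. By \eqref{eq:delta} and downward induction, $\delta_k\leq\delta_{k+1}^3$ for $4\leq k<m$. Therefore
\begin{equation}\label{eq:tiny}
0<\ln(a_2/a_4)\leq\delta_5\leq12^{-3^{n-6}}.
\end{equation}
The first inequality holds because an optimal trajectory cannot visit a state twice.

The numbers $c_1,\dots,c_4$ arise from four successive equations of degree at most six. Their coefficients come from a fixed finite list of rational expressions in the data and the preceding root. Thus $a_2/a_4$ has bounded degree and logarithmic Weil height $O(B)$. Liouville's inequality \cite[Ch.~1]{heights} gives $a_2/a_4-1\geq2^{-O(B)}$. Together with \eqref{eq:tiny}, this proves $3^n=O(B)$.
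\end{proof}

\section{Examples}

Table~\ref{tab:examples} lists instances of \eqref{eq:instance} with $v=\frac12-13\cdot10^{-j}$. The entries follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, and no numerical solver is involved. The last column is the bound that results from one sextic per segment, as in \cite{source}.

\begin{table}[!h]
\centering
\caption{Exact Degrees of the Minimum Time}
\label{tab:examples}
\begin{tabular}{c|c|l|c|c}
\hline
$N$&$j$&Equation degrees&Degree of $\tf$&$6^{N+1}$\\\hline
1&7&$6,4$&24&36\\
2&19&$6,6,4$&144&216\\
3&55&$6,6,5,4$&720&1296\\
4&163&$6,6,5,5,4$&3600&7776\\\hline
\end{tabular}
\end{table}

The first row is the speed $v=0.4999987$, for which the minimum time has no expression by radicals. Without position bounds, such an expression always exists by Lemma~\ref{lem:core}. The later rows need long inputs, and \eqref{eq:tiny} shows that this is unavoidable. All of these limits concern exact computation, so they are compatible with the microsecond floating-point timings in \cite{source}.

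\section{Conclusion and Contribution}

For the box-constrained triple integrator with terminal state at rest, this paper determined the worst-case algebraic degree of the minimum time. It is $24$ with one tangent marker, $144\cdot5^{N-2}$ with $N\geq2$ markers, and $\Theta(B^{\log_35})$ on $B$-bit data. The sextics of \cite{source} can be replaced by quintics at all but two markers. No exact method based on radicals and equations of degree at most six can save a further sextic or quintic in the worst case. For arbitrary terminal states, we have shown only that the exponent of $B$ lies between $\log_35$ and $2\log_35$.

\end{document}
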